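\documentclass[12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\W}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\onecolumn
\title{A Note on Exact Stability Thresholds for
Comparator-Overdrive-Delay Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A slow comparator can stabilize a current-mode loop whose sensor is corrupted
by interference. Cui, Qian and Avestruz gave the sufficient condition
$k\ge 4A^2/m+B$, where $k$ is the comparator's threshold--time constant
product, $m$ is the ramp slope, and $A$ and $B$ bound the interference and its
integral. We find the exact condition in their model, which has a linear
integrating comparator, interference that repeats every cycle, and no on-time
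limits. A constant off-time loop is globally asymptotically stable for all
interference of amplitude at most $A$, with integral at most $B$ in magnitude
over every interval, if and only if
\[
k\ge \tfrac{2A}{m}\bigl(A+\min\{A,\sqrt{2mB}\}\bigr)+\min\{B,4A^2/m\}.
\]
If $A$ instead bounds the sum of the spectral amplitudes and $B$ is
unrestricted, the sharp threshold is $4.397\ldots\,A^2/m$. We also give a
necessary and sufficient test for a single waveform of unknown timing, and
exact thresholds for continuity, for a prescribed convergence rate, and for
fixed-frequency control.
\end{abstract}

\section{Introduction}
Interference on the current sensor can drive a current-mode converter into
subharmonic oscillation. With an ideal comparator, a constant off-time loop is
stable when the slope of the interference stays below half the ramp slope
\cite{partI,partII}. Cui and Avestruz proposed using the overdrive delay of a
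real comparator to tolerate steeper interference \cite{partII}, and comparator
selection is the subject of \cite{qian}. The best stability condition known to
us is that of Cui, Qian and Avestruz \cite[Thm.~3]{note}:
\begin{equation}\label{eq:old}
k\triangleq V_{\rm th}\tau_c\ \ge\ \frac{4A^2}{m}+B_F,\qquad
B_F\triangleq\int_{-\infty}^{\infty}\frac{|W(\omega)|}{\pi|\omega|}\,d\omega .
\end{equation}
Here $m$ is the ramp slope, $A$ bounds the interference $w$, and $W$ is the
Fourier transform of $w$. Condition \eqref{eq:old} is only sufficient, and it
diverges when any component of $w$ moves toward zero frequency.

We work in the model of \cite{note} and replace \eqref{eq:old} by necessary
and sufficient conditions. The main one, Theorem~\ref{thm:main}, is the exact
threshold under a bound $A$ on $|w|$ and a bound $B$ on the integrals of $w$.
One may always take $B\le B_F$. The ratio of this threshold to $4A^2/m+B$ tends
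to $1/2$ as $B\to0$ and to $0$ as $B\to\infty$, and it equals $1$ only for
$A^2/(2m)\le B\le4A^2/m$. Even in that range, Theorem~\ref{thm:quad} strictly
lowers \eqref{eq:old} for each individual interference to which
\eqref{eq:old} applies. The trigger identity \eqref{eq:W1} and the use of the
chord slope of $w$ as a loop gain come from \cite{note}. The new tools are a
reduction to an ideal comparator, the constraint \eqref{eq:W2} imposed by the
integrator's floor at zero, and the extremal waveforms.

Section~II proves the time-domain results and then treats an input stage with
limited output current. Section~III gives thresholds in terms of the spectrum,
and Section~IV evaluates them for a converter.

\section{Theory}
Time is measured from turn-on. The interference $w:\R\to\R$ is bounded,
continuous, and the same in every cycle. Put $y(t)=mt+w(t)$, where $m=m_1+m_s$
is the rising current slope plus a compensation slope $m_s\ge0$. Let $b$ be the
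current command minus the valley current, and let $k>0$. The comparator
integrates $y-b$, and its state cannot fall below zero. By Lindley's formula
\cite{lindley}, this saturating integral and the resulting on-time are
\begin{equation}\label{eq:model}
v(t,b)=\max_{s\le t}\int_s^t\bigl(y(u)-b\bigr)\,du,\qquad
\theta(b)=\min\{t: v(t,b)\ge k\}.
\end{equation}
As in \cite{note}, integration starts at $-\infty$ and the static mapping
$\theta$ is not limited. One switching cycle sends $b$ to
\begin{equation}\label{eq:map}
f(b)=b-M\bigl(\theta(b)-T\bigr),
\end{equation}
where $T$ is the steady-state on-time. For constant off-time control $M=m_1$.
For fixed-frequency control with falling slope $m_2$, $M=m_1+m_2$. We assume
$0<M<2m$, which is needed for stability even when $w=0$. The \emph{basic loop}
is the case $M=m$ treated in \cite{note}: constant off-time without slope
compensation.

\begin{definition}
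The loop is \emph{stable} if $f$ has a globally asymptotically stable fixed
point for every $T\in\R$.
\end{definition}
Shifting $w$ in time is equivalent to shifting $T$. So stability also means
global asymptotic stability at one given $T$ for every time shift of $w$. All
classes of interference below are shift invariant.

\begin{theorem}\label{thm:test}
For a given interference $w$ and a given $k>0$, define
\begin{equation}\label{eq:H}
H(t)=\max_{s<t}H_s(t),\qquad
H_s(t)=\frac{1}{t-s}\Bigl(\int_s^t y(u)\,du-k\Bigr).
\end{equation}
(a) The static mapping is continuous if and only if $H$ is strictly
increasing.\\
(b) The loop is stable if and only if $H(t)-Mt/2$ is strictly increasing.
\end{theorem}
\begin{proof}
With $d=t-s$ we have $H_s(t)=mt-md/2-k/d+d^{-1}\int_s^tw$. Comparison with
$d=\sqrt{2k/m}$ restricts the maximization to the compact set of $d>0$ with
\begin{equation}\label{eq:compact}
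md/2+k/d\le\sqrt{2mk}+2\sup|w|.
\end{equation}
Hence $H$ is continuous and $H(t)-mt$ is bounded. Moreover, $v(t,b)\ge k$
exactly when $H(t)\ge b$, so
\begin{equation}\label{eq:ideal}
\theta(b)=\min\{t:H(t)\ge b\}.
\end{equation}
The slow comparator is thus an ideal comparator acting on $H$.

(a) The function $\theta$ is increasing with limits $\pm\infty$, so if it is
continuous, it is onto $\R$. If $t=\theta(b)$, then $H(u)<b=H(t)$ for all
$u<t$. So if $\theta$ is onto, $H$ is strictly increasing. If $H$ is strictly
increasing, then $\theta=H^{-1}$ is continuous.

(b) Put $Z(t)=H(t)-Mt/2$ and suppose $Z$ is strictly increasing. For $b<b'$ we
get $0<M(\theta(b')-\theta(b))<2(b'-b)$, that is, $|f(b')-f(b)|<b'-b$. The
point $b_*=H(T)$ is fixed, and we conclude as in \cite{edelstein}. Along an
orbit the distance to $b_*$ decreases to a limit. A limit point $b$ of the
orbit therefore has $|f(b)-b_*|=|b-b_*|$, which forces $b=b_*$.

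Conversely, let the loop be stable. There is a fixed point for every $T$, so
$\theta$ is onto and $\theta=H^{-1}$. Suppose $Z(t_1)=Z(t_2)$ with $t_1<t_2$.
For $T=(t_1+t_2)/2$, the map $f$ then exchanges $H(t_1)$ and $H(t_2)$, which
contradicts stability. So $Z$ is continuous and injective. Since $M<2m$, it
tends to $+\infty$ at $+\infty$, and hence it is strictly increasing.
\end{proof}

\begin{definition}
For $A>0$ and $0<B\le\infty$, let $\W(A,B)$ be the set of continuous $w$ with
$|w|\le A$ and $|\int_s^tw|\le B$ for all $s,t$. Put
$a_*=\min\{A,\sqrt{2mB}\}$ and, for $0<\eta\le1$,
\begin{equation}\label{eq:Keta}
K_\eta=\max_{0\le d\le (A+a_*)/(\eta m)}P(d),\qquad
P(d)=\bigl(\tfrac12-\eta\bigr)md^2+Ad+\min\{B,Ad\}.
\end{equation}
\end{definition}

\begin{theorem}\label{thm:main}
(a) The basic loop is stable for every $w\in\W(A,B)$ if and only if
\begin{equation}\label{eq:main}
k\ge K_{1/2}=
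\begin{cases}
\bigl(A\sqrt{2/m}+\sqrt B\bigr)^2, & B\le A^2/(2m),\\
4A^2/m+B, & A^2/(2m)\le B\le 4A^2/m,\\
8A^2/m, & B\ge 4A^2/m.
\end{cases}
\end{equation}
(b) The general loop \eqref{eq:map} is stable for every $w\in\W(A,B)$ if and
only if $k\ge K_\eta$ with $\eta=1-M/(2m)$.\\
(c) The static mapping is continuous for every $w\in\W(A,B)$ if and only if
\begin{equation}\label{eq:cont}
k\ge K_{1}=
\begin{cases}
A^2/(2m)+B, & B\le A^2/m,\\
2B-mB^2/(2A^2), & A^2/m\le B\le 2A^2/m,\\
2A^2/m, & B\ge 2A^2/m.
\end{cases}
\end{equation}
Below each threshold, the property fails for some band-limited $w\in\W(A,B)$
with zero mean and an integrable Fourier transform.
\end{theorem}
\begin{proof}
We study the intervals over which the comparator charges.

\begin{definition}
An interval $[s,t]$ is a \emph{window} if $H_s(t)=H(t)$. We write $d=t-s$,
$a=H(t)-ms$ and $I=\int_s^tw$. The \emph{slope} of the window is
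\begin{equation}\label{eq:slope}
\sigma=H_s'(t)=m-\frac{a-w(t)}{d}.
\end{equation}
\end{definition}
For a window, $\int_{s'}^t(y-H(t))\le k$ for all $s'\le t$, with equality at
$s'=s$. Equivalently,
\begin{align}
&k=\tfrac12md^2-ad+I,\label{eq:W1}\\
&\tfrac12mx^2-ax+\int_s^{s+x}w\ \ge\ 0\qquad\text{for all }x\le d.
\label{eq:W2}
\end{align}
Conversely, if \eqref{eq:W1} and \eqref{eq:W2} hold for some number $a$, then
$[s,t]$ is a window and $H(t)=ms+a$. The left side of \eqref{eq:W2} has an
interior minimum at $x=0$, so $a=w(s)$.

The first lemma is an envelope argument of the kind used in \cite{danskin}.

\begin{lemma}\label{lem:env}
Let $c\in\R$. If all windows have $\sigma>c$, then $H(t)-ct$ is strictly
increasing. If all have $\sigma<c$, it is strictly decreasing. If one has
$\sigma<c$, it is not nondecreasing.
\end{lemma}
\begin{proof}
For a window $[s,t]$, the $C^1$ function $H_s$ lies below $H$ and touches it at
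$t$. Hence $H(u)-cu>H(t)-ct$ for $u$ slightly greater than $t$ if $\sigma>c$,
and for $u$ slightly less than $t$ if $\sigma<c$. This gives the last claim.
Every $t$ ends a window. So the maximum of $H(u)-cu$ on $[t_1,t_2]$ is attained
only at $t_2$ in the first case, and only at $t_1$ in the second.
\end{proof}

\begin{lemma}\label{lem:suff}
If $k\ge K_\eta$ and $w\in\W(A,B)$, then every window has $\sigma>(1-\eta)m$.
\end{lemma}
\begin{proof}
Suppose a window has $\sigma\le(1-\eta)m$, that is, $a-w(t)\ge\eta md$. We
claim that $d\le(A+a_*)/(\eta m)$. This is clear if $d\le A/m$. Otherwise
$a/m<d$, and \eqref{eq:W2} at $x=a/m$ gives $a^2/(2m)\le B$. Thus $a\le a_*$
and $\eta md\le a_*+A$, as claimed.

Inserting $a\ge\eta md+w(t)$ in \eqref{eq:W1} gives
\begin{equation}\label{eq:key}
k\le\bigl(\tfrac12-\eta\bigr)md^2-w(t)\,d+I .
\end{equation}
Here $-w(t)\le A$ and $I\le\min\{B,Ad\}$, and one of these inequalities is
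strict. Indeed, if $w(t)=-A$, then
$I<\int_s^{t-\epsilon}w\le\min\{B,Ad\}$ for small $\epsilon>0$. Hence
$k<P(d)\le K_\eta$, a contradiction.
\end{proof}

The extremal waveforms are discontinuous. The next lemma passes to continuous
ones.

\begin{lemma}\label{lem:approx}
Let $F$ be continuous with $F(0)=0$, and let $d>0$. Suppose that
$Q(x)=\frac12mx^2-ax+F(x)$ is positive for all $x\le d$ with $x\ne0$. Let $w_n$
be continuous and uniformly bounded, with $\int_0^xw_n\to F(x)$ locally
uniformly and $w_n(d)\to-A'$. Then, for $k=Q(d)$, the slopes of the windows of
$w_n$ that end at $d$ tend to $m-(a+A')/d$.
\end{lemma}
\begin{proof}
The functions $s\mapsto H_s(d)$ of the $w_n$ converge locally uniformly on
$(-\infty,d)$ to $a-Q(s)/(d-s)$, whose only maximizer is $s=0$. By
\eqref{eq:compact}, their maximizers lie in a fixed compact subset of
$(-\infty,d)$. So the maximizers tend to $0$ and the maxima tend to $a$. Now
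apply \eqref{eq:slope}.
\end{proof}

We also use a scaling. For $0<\lambda\le1$, the substitution
\begin{equation}\label{eq:scale}
w(t)\to\lambda w(t/\lambda),\qquad k\to\lambda^2k
\end{equation}
turns $H(t)$ into $\lambda H(t/\lambda)$. It preserves the slopes of windows
and maps $\W(A,B)$ into itself.

\begin{lemma}\label{lem:nec}
If $k<K_\eta$, some $w\in\W(A,B)$ has a window with $\sigma<(1-\eta)m$. Its
Fourier transform can be taken continuous, compactly supported, and zero at
the origin.
\end{lemma}
\begin{proof}
Let $d_0$ attain the maximum in \eqref{eq:Keta}. On $[0,A/(\eta m))$ we have
$(1-2\eta)md+A>0$, so $P$ is strictly increasing there. Hence
$a_0=\eta md_0-A$ lies in $[0,a_*]$. Choose $a\in[0,a_*)$ near $a_0$, and
choose $d<(A+a)/(\eta m)$ near $d_0$. Put $L=\min\{B,Ad\}$ and
$k'=\frac12md^2-ad+L$. As $(a,d)\to(a_0,d_0)$ we have $k'\to K_\eta$, so we may
assume $k'>k$.

Let
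\[
F(x)=\max\bigl\{0,\ \min\{Ax,\ L,\ L-A(x-d)\}\bigr\}.
\]
This is the integral of a positive pulse at $0$ followed by a negative pulse
at $d$. We check that $Q(x)>0$ for $x\le d$, $x\ne0$. For $x<0$ this holds
because $a\ge0$. For $0<x\le d$ we have $F(x)=\min\{Ax,B\}$, and it holds
because $a<A$ and $a^2/(2m)<B$. Also $Q(d)=k'$.

The function $n(F(x+1/n)-F(x))$ is continuous, has compact support and zero
mean, and equals $-A$ at $x=d$ for large $n$. It is bounded by $A$ and has a
primitive with values in $[0,L]$, so it belongs to $\W(A,B)$. Convolve it with
a Fej\'er kernel whose bandwidth is so large that the function changes by less
than $1/n$ everywhere, and call the result $w_n$. The kernel is a band-limited
probability density. So $w_n\in\W(A,B)$, and $w_n$ has the required spectrum.

By Lemma~\ref{lem:approx}, for large $n$ the function $w_n$ has a window at
level $k'$ with slope close to $m-(a+A)/d<(1-\eta)m$. Scaling by
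\eqref{eq:scale} with $\lambda^2=k/k'$ completes the proof.
\end{proof}

Lemmas~\ref{lem:env}, \ref{lem:suff} and~\ref{lem:nec} show that
$H(t)-(1-\eta)mt$ is strictly increasing for all $w\in\W(A,B)$ exactly when
$k\ge K_\eta$. Theorem~\ref{thm:test} now gives the three equivalences. For
$\eta=1/2$, $P$ is increasing, and its value at $d=2(A+a_*)/m$ is
\eqref{eq:main}. For $\eta=1$, $P$ is concave. Its maximum is at $d=A/m$,
$B/A$ and $2A/m$, respectively, in the three cases of \eqref{eq:cont}.
\end{proof}

Part (c) is an explicit counterpart of the implicitly defined continuity
condition \cite[Thm.~1]{note}. Bounds on the linearized gain are given in
\cite[Thm.~4]{note}. The next theorem gives the exact large-signal contraction
factor.

\begin{theorem}\label{thm:rate}
Consider the basic loop. Let $0<\rho<1$ and $d_\rho=(1+1/\rho)(A+a_*)/m$. Then
$|f(b)-f(b')|\le\rho|b-b'|$ holds for all $b,b'$ and all $w\in\W(A,B)$ if and
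only if
\begin{equation}\label{eq:rate}
k\ge\tfrac12md_\rho^2-a_*d_\rho+\min\{B,Ad_\rho\}.
\end{equation}
\end{theorem}
\begin{proof}
For $\eta=\rho/(1+\rho)$ the function $P$ is increasing, and the right side of
\eqref{eq:rate} is $K_\eta$. By Theorem~\ref{thm:test}(a) and \eqref{eq:map},
$f$ is $\rho$-Lipschitz exactly when all difference quotients of $H$ lie in
$[m/(1+\rho),\,m/(1-\rho)]$. Since $(1-\eta)m=m/(1+\rho)$,
Lemmas~\ref{lem:env}, \ref{lem:suff} and~\ref{lem:nec} give necessity and the
lower bound on these quotients.

For the upper bound, suppose a window has $\sigma\ge m/(1-\rho)$, that is,
$w(t)-a\ge md\rho/(1-\rho)$. If $a<0$, then \eqref{eq:W2} at $x=a/m$ gives
$a^2\le2mB$. So $a\ge-a_*$ in every case, and
\[
d\le(1/\rho-1)(A+a_*)/m\le d_\rho-4a_*/m .
\]
By \eqref{eq:W1},
\[
k\le\tfrac m2\,d\Bigl(d+\tfrac{2a_*}{m}\Bigr)+\min\{B,Ad\}
<\tfrac m2\Bigl(d_\rho-\tfrac{2a_*}{m}\Bigr)d_\rho+\min\{B,Ad_\rho\},
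\]
which contradicts \eqref{eq:rate}. Lemma~\ref{lem:env} finishes the proof.
\end{proof}

The factor $\rho$ is uniform over $\W(A,B)$. So if the interference changes
from cycle to cycle within this class, two trajectories that see the same
interference still approach each other by a factor $\rho$ per cycle.

In \cite{note} the transconductance is replaced by its upper bound. This is
safe for an unknown constant gain, because a lower gain only increases $k$. It
is not safe for an input stage with limited output current. We normalize the
small-signal gain to one.

\begin{theorem}\label{thm:sat}
Let $g\in C^1(\R)$ satisfy $g(0)=0$ and $0<g'\le g'(0)=1$, with $g'$
nonincreasing on $[0,\infty)$. Replace the integrand in \eqref{eq:model} by
$g(y-b)$. There is a $k$ that makes the basic loop stable for every
$w\in\W(A,\infty)$ if and only if $g(+\infty)>2A$. In that case it suffices
that
\begin{equation}\label{eq:sat}
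k>\frac1m\int_0^{2A+g^{-1}(2A)}g(r)\,dr .
\end{equation}
\end{theorem}
\begin{proof}
Put $e(u)=y(u)-b$, $r(u)=mu+A-b$ and $R=r(t)$, so that $r-2A\le e\le r$. Write
$x^+=\max\{x,0\}$. Only $s\ge\min\{t,(b-A)/m\}$ matters in \eqref{eq:model}, so
$v$ is continuous. It is strictly decreasing in $b$ where it is positive, and
\begin{equation}\label{eq:vb}
\int_0^{(R-2A)^+}g\ \le\ mv(t,b)\ \le\ \int_0^{R^+}g .
\end{equation}
Hence $v(t,H(t))=k$ defines a continuous function $H$ for which $H(t)-mt$ is
bounded and \eqref{eq:ideal} holds. The proof of Theorem~\ref{thm:test} uses
nothing more, so its conclusions hold.

Call $[s,t]$ a window if $s$ attains the maximum in $v(t,b)$ for $b=H(t)$. Then
$e(s)=0$, so $r(s)\ge0$. By the implicit function theorem, the equation
$\int_s^ug(y(z)-H_s(u))\,dz=k$ defines a $C^1$ function $H_s\le H$ near $t$. It
touches $H$ at $t$ with slope
\[
\sigma=g(e(t))\Big/\int_s^tg'(e(u))\,du .
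\]
So Lemma~\ref{lem:env} also holds.

Let $g(+\infty)>2A$, and suppose a window has $\sigma\le m/2$. We have
$g'(e)\le g'((r-2A)^+)$. If $R>2A$, it follows that
\[
2g(R-2A)\le 2g(e(t))\le m\int_s^tg'(e)\le\int_0^Rg'((r-2A)^+)\,dr=2A+g(R-2A).
\]
Thus $R\le2A+g^{-1}(2A)$ in every case, and \eqref{eq:vb} contradicts
\eqref{eq:sat}. So under \eqref{eq:sat} all slopes exceed $m/2$, and the loop
is stable.

Now let $g(+\infty)\le2A$. Take $w(u)=\max\{-A,\min\{A,A-mu\}\}$ and $b=A$.
Then $e<0$ for $u<0$, $e=0$ on $[0,2A/m]$, and $e=mu-2A$ afterwards. For every
$k>0$ there is a window $[0,t]$ with $t>2A/m$. Since $g(e(t))<2A$, it has
$m/\sigma=(2A+g(e(t)))/g(e(t))>2$. So the loop is not stable.
\end{proof}

\section{Evaluation of the Threshold from the Interference Spectrum}
This section concerns the basic loop with a linear comparator. We consider
\begin{equation}\label{eq:spec}
w(t)=\int_{(0,\infty)}\cos\bigl(\omega t+\phi(\omega)\bigr)\,d\mu(\omega),
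\qquad A_F=\int d\mu,\qquad B_F=\int\frac2\omega\,d\mu,
\end{equation}
where $\mu$ is a finite positive measure. This covers sums of tones. It also
covers integrable spectra, for which $d\mu=|W|\,d\omega/\pi$ and $B_F$ is the
quantity in \eqref{eq:old}. Such a $w$ is uniformly continuous and lies in
$\W(A_F,B_F)$. If the phases are unknown, $A_F$ is the best possible amplitude
bound.

If the loop is not stable, Theorem~\ref{thm:test} and Lemma~\ref{lem:env} give
a window with $\sigma\le m/2$. By \eqref{eq:slope} and \eqref{eq:key}, this
window satisfies
\begin{equation}\label{eq:XY}
d\le 2X/m,\qquad k\le Yd,\qquad\text{where}\quad
X=w(s)-w(t),\quad Y=I/d-w(t).
\end{equation}

\subsection{Closed-Form Bounds}
Write $\osc U=\sup U-\inf U$.

\begin{theorem}\label{thm:quad}
Let $w\in\W(A,B)$ have primitive $F$, and put $U=F-2Aw/m$. The basic loop is
stable if $k>\osc U$. If $w$ is uniformly continuous and $B<\infty$, then
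$\osc U<4A^2/m+B$. If $w$ has the form \eqref{eq:spec}, then
\begin{equation}\label{eq:quad}
\osc U\le\int\sqrt{(4A/m)^2+(2/\omega)^2}\;d\mu(\omega).
\end{equation}
\end{theorem}
\begin{proof}
If the loop is not stable, \eqref{eq:XY} gives
$k\le I+Ad\le I+2AX/m=U(t)-U(s)$. This proves the first claim.

For the second, choose $\delta>0$ so that $w$ varies by at most $A/4$ on
intervals of length $\delta$, and take any $s,t$. If $w(t)\ge-3A/4$, then
$w(s)-w(t)\le7A/4$. Otherwise $w\le-A/2$ on $[t-\delta,t]$, so
$F(t)-F(s)\le B-A\delta/2$. In both cases $U(t)-U(s)$ falls below $4A^2/m+B$ by
an amount independent of $s$ and $t$.

Finally, a unit tone and its primitive are in quadrature. The tone therefore
contributes to $U$ a sinusoid of amplitude $\sqrt{(2A/m)^2+1/\omega^2}$, which
gives \eqref{eq:quad}.
\end{proof}

For $A=A_F$, condition \eqref{eq:old} adds $4A/m$ and $2/\omega$ at each
frequency, whereas \eqref{eq:quad} takes their root sum of squares. The next
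theorem removes the frequencies altogether.

\begin{theorem}\label{thm:C}
Let $q(x)=\frac{\sin x}{x}-\cos x$ and
\[
C=\max_{x>0}c(x),\qquad c(x)=2\sin^2x+2|\sin x|\sqrt{\sin^2x+q(x)^2}.
\]
Then $4.397<C<4.398$. If $k>CA^2/m$, the basic loop is stable for every $w$ of
the form \eqref{eq:spec} with $A_F\le A$. If $k<CA^2/m$, it is not stable for
some single tone of amplitude at most $A$.
\end{theorem}
\begin{proof}
Put $h_\beta(x)=\beta^2\sin^2x+q(x)^2$. The arithmetic--geometric mean
inequality gives $c(x)\le h_\beta(x)/(\beta-1)$ for $\beta>1$, with equality
when
\begin{equation}\label{eq:saddle}
\beta(\beta-2)\sin^2x=q(x)^2 .
\end{equation}

\emph{(1) A saddle point.} We use the identities $q'=\sin x-q/x$,
$q''=(2/x^2-1)q$ and $xq=\int_0^xu\sin u\,du$. Let $2\le\beta\le3$. On
$(0,\pi/2]$ we have $0<q\le\frac x2\sin x$, so $q'>0$ and $h_\beta$ is strictly
increasing. From $2|\sin x\cos x|/x\le3\cos^2x+\sin^2x/(3x^2)$ we get
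$h_\beta(x)\le\beta^2+4/(3x^2)$ for all $x>0$. Since
$h_\beta(\pi/2)=\beta^2+4/\pi^2$, every maximizer of $h_\beta$ lies in
$J=[\pi/2,\pi/\sqrt3]$.

On $J$ we have $\sin x>0.97$ and $0<q<0.88$. Hence $0<q'<1$, and so
$q\le q(\pi/\sqrt3)<0.776$. Also
\begin{equation}\label{eq:concave}
h_\beta''=2\beta^2\cos2x+2q'^2+2(2/x^2-1)q^2<-5\quad\text{on }J.
\end{equation}
The maximizer $x(\beta)$ is therefore unique, and hence continuous in $\beta$.
At $x=x(\beta)$, the left side of \eqref{eq:saddle} is smaller than the right
side for $\beta=2$ and larger for $\beta=3$. So \eqref{eq:saddle} holds for
some $\beta_0$ and $x_0=x(\beta_0)$. For every $x$ we then have
$c(x)\le h_{\beta_0}(x_0)/(\beta_0-1)=c(x_0)$. Thus
\[
C=\frac{\max h_{\beta_0}}{\beta_0-1},\qquad
\beta_0-1=\sqrt{1+q(x_0)^2/\sin^2x_0}<1.281 .
\]
Direct evaluation gives $c(1.65)>4.397$, $h_{2.2}(1.65)<5.2766$ and
$|h_{2.2}'(1.65)|<0.034$. With \eqref{eq:concave}, this yields
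$4.397<C\le(5.2766+0.034^2/10)/1.2<4.398$.

\emph{(2) Sufficiency.} Consider a unit tone with phase $\chi$ at the midpoint
of $[s,t]$, and put $x=\omega d/2$. For this tone,
\[
X=2\sin x\sin\chi,\qquad Y=q(x)\cos\chi+\sin x\sin\chi .
\]
Hence
$\frac12(\beta_0-1)X+Y=\beta_0\sin x\sin\chi+q(x)\cos\chi\le\sqrt{h_{\beta_0}(x)}$.
By linearity, $\frac12(\beta_0-1)X+Y\le A\sqrt{\max h_{\beta_0}}$ whenever
$A_F\le A$. If the loop is not stable, \eqref{eq:XY} gives $X,Y>0$ and
\[
mk\le2XY\le\frac{\bigl(\frac12(\beta_0-1)X+Y\bigr)^2}{\beta_0-1}\le CA^2 .
\]

\emph{(3) Sharpness.} Take a tone of amplitude $A$ with $\omega d/2=x_0$, and
with $(\sin\chi,\cos\chi)$ a positive multiple of $(\beta_0\sin x_0,q(x_0))$.
Then $X$ and $Y$ do not depend on $d$. By \eqref{eq:saddle},
$Y=\frac12(\beta_0-1)X$, so $2XY=(\beta_0-1)X^2=CA^2$. In particular,
$X^2/A^2>4.397/1.281>\pi^2/3\ge x_0^2$.

Choose $d$ slightly below $2X/m$. Then $A\omega=2Ax_0/d<m$, so $y$ is
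increasing and \eqref{eq:W2} holds with $a=w(s)$. Thus $[s,t]$ is a window at
the level $k'=\frac12md^2+(Y-X)d$, and its slope is $m-X/d<m/2$. As
$d\uparrow2X/m$, the level $k'$ tends to $CA^2/m$. Scaling by \eqref{eq:scale}
reaches every $k<CA^2/m$.
\end{proof}

\subsection{Sharpness When Only $A$ and $B_F$ Are Known}
A bound on $B_F$ is more restrictive than the same bound on the integrals of
$w$. The next theorem shows that this changes the threshold little.

\begin{theorem}\label{thm:fourier}
Let $0<B<\infty$. Let $K^F$ be the supremum of the $k$ for which the basic loop
is not stable for some $w$ of the form \eqref{eq:spec} with $|w|\le A$ and
$B_F\le B$. If $B\ge A^2/m$, then $K^F=K_{1/2}$. If $B<A^2/m$, then
\[
K_{1/2}/1.15<2A^2/m+2A\sqrt{B/m}+B\le K^F\le K_{1/2}.
\]
\end{theorem}
\begin{proof}
Theorem~\ref{thm:main} gives $K^F\le K_{1/2}$. For the lower bound, fix
$0<B'<B$ and put $a_1=\min\{A,\sqrt{mB'}\}$. Choose $0<A'<A$, $0\le a<a_1$ and
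$d$ with $2a_1/m\le d<2(A'+a)/m$. Put $L=\min\{B',Ad\}$, so that
$a_1^2/m\le L\le Ad$.

On $(0,d/2]$, let $p$ be the convex combination of $(a_1-mx)^+$ and the
constant $A$ whose integral is $L/2$. Extend it by $p(d-x)=p(x)$ and
$p(x+d)=-p(x)$. Its Fourier series is $\sum_{j\text{ odd}}c_j\sin(j\pi x/d)$,
where
\[
c_j=\frac4d\int_0^{d/2}p(x)\sin(j\pi x/d)\,dx\ge0 .
\]
The sign holds because $p$ is nonnegative and nonincreasing on $(0,d/2]$, as in
P\'olya's criterion \cite{polya}. Termwise integration over $[0,d]$ gives
$\sum2c_jd/(j\pi)=L$. The Fej\'er means $p_n$ of $p$ therefore satisfy
$B_F(p_n)\le L$. They also satisfy $|p_n|\le A$ and $p_n(d)=0$, and they
converge to $p$ locally in $L^1$.

Let $\zeta$ be smooth and compactly supported, with $\int\zeta=0$ and
$\zeta(0)=1=\max|\zeta|$. Then
$B_F(\zeta(\cdot/\epsilon))=\epsilon B_F(\zeta)<\infty$. Put
$w_n(x)=p_n(x)-A'\zeta((x-d)/\epsilon_n)$. If $\epsilon_n\to0$ fast enough,
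then $|w_n|\le A$, $B_F(w_n)\le B$ and $w_n(d)=-A'$.

The primitive $F(x)=\int_0^xp$ is nonnegative on $\R$. On $[0,d]$ it is at
least $\int_0^x(a_1-mu)^+du\ge a_1x-\frac12mx^2$. Since $0\le a<a_1$,
Lemma~\ref{lem:approx} applies. For large $n$ it gives a window of slope less
than $m/2$ at the level $\frac12md^2-ad+L$. Now let $A'\to A$, $a\to a_1$ and
$d\to2(A+a_1)/m$, and then let $B'\to B$. We obtain
\[
K^F\ge Ad_1+\min\{B,Ad_1\},\qquad d_1=2\bigl(A+\min\{A,\sqrt{mB}\}\bigr)/m .
\]
This is the stated lower bound in both cases. For $z=\sqrt{mB}/A<1$, the ratio
of $K_{1/2}$ to this bound is $(2+z^2+2\min\{1,\sqrt2z\})/(2+2z+z^2)$. The
ratio is largest at $z=1/\sqrt2$, where it is less than $1.15$.
\end{proof}

We have not determined $K^F$ exactly for $B<A^2/m$.

\section{A Case Study on Comparator Selection for a High-Speed DC--DC Converter}
We take the sensed ramp slope $m=6.667\times10^5$~V/s and the amplitude
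$A=30$~mV from the case study in \cite{note}, so that $A^2/m=1.35$~V$\cdot$ns.
Table~\ref{tab} evaluates the bounds for three spectra chosen here, each with
$A_F=A$ and with $B=B_F$. The entries are computed from the formulas and are
not measurements.

\begin{table}[h]
\centering
\caption{Sufficient levels of $V_{\rm th}\tau_c$ in V$\cdot$ns (rounded)}
\label{tab}
\begin{tabular}{lccccc}
\toprule
Interference & $B_F$ & Condition \eqref{eq:old} & Thm.~\ref{thm:main} &
Bound \eqref{eq:quad} & Thm.~\ref{thm:C}\\
\midrule
30 mV at 50 MHz & 0.19 & 5.59 & \textbf{4.33} & 5.40 & 5.94\\
30 mV at 5 MHz & 1.91 & 7.31 & 7.31 & \textbf{5.73} & 5.94\\
25 mV at 50 MHz and 5 mV at 100 kHz & 16.07 & 21.47 & 10.80 & 20.44 &
\textbf{5.94}\\
\bottomrule
\end{tabular}
\end{table}

In the last row a small low-frequency component dominates $B_F$, and
Theorem~\ref{thm:C} lowers the requirement by a factor of $3.6$. If only the
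amplitude is known, Theorem~\ref{thm:rate} shows that halving the current error
in every cycle takes exactly $18A^2/m=24.3$~V$\cdot$ns.

These figures assume a linear input stage. An undegenerated bipolar pair has
$g(e)=2V_T\tanh(e/2V_T)$, where $V_T\approx26$~mV is the thermal voltage. For
this stage, Theorem~\ref{thm:sat} requires $A<V_T$. At $A=30$~mV, no value of
$V_{\rm th}\tau_c$ stabilizes the loop against every waveform of that
amplitude.

\section{Conclusion}
A comparator with overdrive delay acts as an ideal comparator on the signal
\eqref{eq:H}. In the model of \cite{note}, this gives exact thresholds for
stability, continuity and convergence rate under bounds on the interference
and its integral. For the basic loop with a linear input stage and no
frequency information, the threshold is $8A^2/m$ when $A$ bounds the waveform,
and $4.397\ldots\,A^2/m$ when $A$ bounds the sum of its spectral amplitudes.
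For the current-limited stages of Theorem~\ref{thm:sat}, an amplitude bound $A$
gives a finite threshold exactly when the normalized limit exceeds $2A$.

\end{document}
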